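\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[capitalise]{cleveref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\inter}{int}

\title{On the H\"older Stable Identification of Anisotropic Coefficients in Penalized Bilateral Obstacle Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the identification of the diffusion matrix in a bilateral obstacle problem whose constraints are enforced by a fixed penalty term. The penalty is either of $L^1$ type, with arbitrary bounded obstacles, or quadratic, with bounded obstacles at a known constant distance. The control ranges over a finite dimensional space of loads supported in an arbitrarily small set, and a single weighted mean of the state over this set is observed. In every dimension $d\ge2$, we show that these data determine an anisotropic $C^{1,\alpha}$ matrix and the $C^{0,\alpha}$ penalty weight on a prescribed interior subdomain, up to a change of variables, with H\"older stability. If two observations differ by at most $\varepsilon$ for all controls of norm at most $R$, then the error in the coefficients is at most $C(\varepsilon+1/R)^\theta$. The number of loads, $C$ and $\theta$ depend on the geometry and on a priori bounds. For scalar coefficients and a known constant weight, no change of variables is needed. In contrast, we show that stability is at best logarithmic both without obstacles and with rigid constant obstacles.
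\end{abstract}

{\small\noindent\textbf{Key words---} bilateral obstacle problem, penalization, parameter identification, anisotropic Calder\'on problem, H\"older stability

\noindent\textbf{AMS subject classifications---} 35R30, 35J87, 49J40, 49N45}

\section{Introduction}

We consider the identification of the operator $L=-\dv(A\nabla\,\cdot\,)$ in bilateral obstacle problems on a bounded, connected Lipschitz domain $\Omega\subseteq\R^d$, $d\ge2$. If the obstacles $\psi\le\varphi$ are rigid, the state solves
\begin{align}\label{BOP}
\text{Find } y\in K_\psi^\varphi:\quad \langle Ly-\chi u,z-y\rangle\ge0\quad\forall\,z\in K_\psi^\varphi,
\end{align}
where $K_\psi^\varphi:=\{z\in H_0^1(\Omega)\mid\psi\le z\le\varphi\}$. If the obstacles give way under pressure, or if \eqref{BOP} is penalized as is customary in optimal control \cite{ItoKunisch}, the state $S(u)$ is the unique solution of
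\begin{align}\label{POP}
\min_{y\in H_0^1(\Omega)}\int_\Omega \tfrac12A\nabla y\cdot\nabla y+\frac{\gamma}{p}\big((\psi-y)_+^p+(y-\varphi)_+^p\big)-\chi u\,y\diff x,\qquad p\in\{1,2\}.
\end{align}
The case $p=2$ is the Moreau--Yosida regularization. The case $p=1$ is a variational inequality of the second kind, which has the same solution as \eqref{BOP} whenever the contact pressure in \eqref{BOP} does not exceed $\gamma$. For $p=1$ and $\psi=\varphi=0$, it is the two-phase obstacle problem.

Here, $\chi\in C_{\mathrm c}^\infty(\Omega)$ is a fixed nonnegative function, and $\omega:=\{\chi>0\}$ is nonempty but may be arbitrarily small. The control $u$ belongs to the space $U_n$ of polynomials of degree at most $n$, with norm $\|u\|:=\max_{\overline\omega}|u|$. For each control we observe one number,
\begin{align*}
\cO(u):=\int_\Omega\chi\,S(u)\diff x .
\end{align*}
We fix $p\in\{1,2\}$, $\alpha\in(0,1)$, $M>1$ and $w>0$, and impose the following conditions.

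\begin{assumption}\label{AssCoeff}
The pair $(A,\gamma)$ belongs to the set $\cA$ of all symmetric matrix fields $A$ and functions $\gamma$ with
\begin{align*}
\|A\|_{C^{1,\alpha}(\overline\Omega)}\le M,\quad A\ge M^{-1}I,\qquad \|\gamma\|_{C^{0,\alpha}(\overline\Omega)}\le M,\quad\gamma\ge M^{-1}.
\end{align*}
\end{assumption}

\begin{assumption}\label{AssObst}
The obstacles are measurable and satisfy $-M\le\psi\le\varphi\le M$. If $p=2$, then in addition $\varphi-\psi=2w$ a.e.\ in $\Omega$.
\end{assumption}

Coefficient identification in obstacle problems is often treated as an optimal control problem, see for example \cite{Hintermueller} and the references in \cite{Hubmer}. The unique determination of an obstacle from boundary data, for a known operator, has been established in \cite{Carstea,deHoop}. Without obstacles, the determination of $A$ from data near the boundary or in a subdomain is Calder\'on's problem. For smooth metrics in dimension $d\ge3$, uniqueness up to a change of variables from one boundary patch has recently been obtained in \cite{OpenAI}. This problem is, however, exponentially ill-posed. Even for scalar coefficients and complete boundary data, the logarithmic modulus of continuity in \cite{Alessandrini} is optimal in classes of finite smoothness \cite{Mandache}, see also \cite{KochRuelandSalo}. Lipschitz stability, and determination from finitely many inputs, are known for finite dimensional classes of unknowns \cite{AlbertiSantacesaria,AlessandriniVessella}. Nonlinear terms have been used to prove uniqueness results, see \cite{FeizmohammadiOksanen,LLLS}. We are not aware of a local elliptic equation for which they have been shown to give H\"older stability for a general leading coefficient of finite smoothness away from the measurement set.

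Our starting point is the work of Rauls and Ulbrich \cite{RaulsUlbrich}. They show that the two active sets in \eqref{BOP} react in opposite ways to a monotone change of the control, and they express generalized derivatives of the solution operator through Dirichlet problems on the region between these sets. This suggests using that region as a probe. If it can be made thin and steered through $\Omega$, the observation should resolve fine features far away from $\omega$.

In this paper, we prove that this is the case for \eqref{POP}. Let $G$ be a smooth domain with $\overline\omega\subseteq G\Subset\Omega$. We find one degree $n$ such that, for any two problems satisfying Assumptions~\ref{AssCoeff} and~\ref{AssObst} and any $R\ge1$, the pairs $(A_1,\gamma_1)$ and $(A_2,\gamma_2)$ agree on $G$, after a change of variables, up to an error $C\eta^\theta$, where
\begin{align}\label{eta}
\eta:=\frac1R+\sup\big\{|\cO_1(u)-\cO_2(u)|\;\big|\;u\in U_n,\ \|u\|\le R\big\},
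\end{align}
see Theorem~\ref{Main}. Thus, finitely many actuators and one sensor determine an infinite dimensional class of coefficients with H\"older stability. Relative errors are covered as well: if $|\cO_1(u)-\cO_2(u)|\le\varepsilon(1+\|u\|)$ with $0<\varepsilon\le1$, then $R=\varepsilon^{-1/2}$ gives $\eta\le3\sqrt\varepsilon$. We also show that no such estimate holds in the limit cases $\gamma=0$ and $\gamma=\infty$, that is, for the linear equation and for \eqref{BOP} with constant obstacles, see Theorem~\ref{Instability}.

The proof proceeds as follows. Let $Tu$ solve the linear equation $(L+(p-1)\gamma)Tu=\chi u$. For large controls, the two active sets squeeze the inactive set onto the zero set of $Tu$. Up to an affine function of $u$, the observation then measures the difference of the weighted volumes of $\{Tu>0\}$ and $\{Tu<0\}$. These sets are preimages of half spaces under a map $H\colon\Omega\to\R^N$ whose components are quotients $Tu/T1$. Hence, the data determine a measure on $H(\Omega)$, with the loss of only one power of the frequency (Theorem~\ref{Radon}). For large $n$, the map $H$ is an embedding on a given compact set, uniformly in $\cA$ (Lemma~\ref{Embedding}). Two problems with nearby data therefore have nearby embedded manifolds. This yields the change of variables, and the operator is read off from the linear relation satisfied by the derivatives of the functions $Tu$.

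Several ingredients have predecessors. The passage from half spaces to Fourier transforms is the device of Cram\'er and Wold \cite{CramerWold}; a related principle for $L^p$ norms is due to Plotkin and Rudin, see \cite{Rudin}. Embeddings by harmonic functions go back to \cite{GreeneWu}, and the identification of points through the values of solutions is the Poisson embedding approach of \cite{LLS}. The recovery of an operator from quotients of solutions is due to Bal and Uhlmann \cite{BalUhlmann}, where the solutions are assumed to be known throughout the domain. Expansions for large data have been used to prove uniqueness in \cite{CarsteaGhoshUhlmann}. Localizing a signal through saturation is also the principle of magnetic particle imaging \cite{Gleich}.

The result has the following limitations. It concerns interior subdomains, and the obstacles, which may be unknown, are not recovered. The degree $n$ and the constant $C$ are obtained by compactness. Finally, the error bound tends to zero only if $R\to\infty$, and we do not know whether a fixed large $R$ suffices.

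The remaining sections are arranged as follows. \Cref{Sec:Def} collects the elliptic estimates that we use. In \Cref{Sec:Sol}, we analyze the solution operator for large controls. The embedding is constructed in \Cref{Sec:Emb}, and two embeddings are compared in \Cref{Sec:Match}. \Cref{Sec:Main} contains the main theorem, its consequences and the counterexample for rigid obstacles.

\section{Basic Definitions and Auxiliary Results}\label{Sec:Def}

The letters $c,C$ denote positive constants that depend only on $\Omega,\chi,p,\alpha,M,w$, the degree $n$ and the sets named in the respective statement. In particular, they are uniform in the coefficients, the obstacles and $R$. The same applies to the symbol $O(\cdot)$. A domain is a connected open set.

\subsection{Elliptic Estimates}

For $(A,\gamma)\in\cA$, we set
\begin{align*}
P:=L+(p-1)\gamma,\qquad Tu:=P^{-1}(\chi u),\qquad v:=T1,
\end{align*}
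where $P^{-1}\colon H^{-1}(\Omega)\to H_0^1(\Omega)$ is the solution operator of the Dirichlet problem.

\begin{lemma}\label{Elliptic}
\begin{enumerate}
\item The weak and strong maximum principles hold for $P$. There is $\alpha_0>0$ such that, for $g\in L^\infty(\Omega)$, we have $P^{-1}g\in C(\overline\Omega)$ and
$|P^{-1}g(x)|\le C\|g\|_{L^\infty}\dist(x,\partial\Omega)^{\alpha_0}$.
\item If $D'\Subset D\subseteq\Omega$ are open and $Pz=g$ weakly in $D$, then
\[
\|z\|_{C^{2,\alpha}(\overline{D'})}\le C\big(\|z\|_{L^2(D)}+\|g\|_{C^{0,\alpha}(\overline D)}\big).
\]
\item Let $D\subseteq\Omega$ be a domain, $D'\Subset D$, and let $B\subseteq D$ be a ball. There is $\vartheta\in(0,1)$, uniform in $\cA$, such that every $z\in H^1(D)$ with $\|z\|_{L^2(D)}\le1$ and $\|z\|_{L^2(B)}+\|Pz\|_{L^2(D)}\le\varepsilon\le1$ satisfies $\|z\|_{L^2(D')}\le C\varepsilon^\vartheta$. In particular, a solution of $Pz=0$ in a domain vanishes identically if it vanishes on a ball.
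\item On a bounded smooth domain and for $k\in\{1,2\}$,
\[
\|z\|_{C^k}\le C\|z\|_{C^0}^{\alpha/(k+\alpha)}\|z\|_{C^{k,\alpha}}^{k/(k+\alpha)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For the first statement, see \cite[Thms.~8.1, 8.16, 8.19, 8.29]{GT}. The second is the interior Schauder estimate, since $P$ has $C^{0,\alpha}$ coefficients in nondivergence form, see \cite[Thms.~6.2, 8.8, 8.17, 9.19]{GT}. The third is \cite[Thm.~5.1]{ARRV}, which requires only Lipschitz continuity of $A$. The last is the usual interpolation inequality for H\"older norms.
\end{proof}

We equip $\cA$ with the topology of $C^1(\overline\Omega)\times C^0(\overline\Omega)$, in which it is compact. The map $(A,\gamma,u)\mapsto Tu$ is continuous from $\cA\times U_n$ to $H_0^1(\Omega)$ and hence, by the Schauder estimate, to $C^2_{\mathrm{loc}}(\Omega)$. Since $v>0$ in $\Omega$, it follows that $v\ge c$ on each compact subset of $\Omega$.

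The $2$-jet of a function $z$ at $x$ is $j_xz:=(z(x),\nabla z(x),\nabla^2z(x))$. We write $P(x)$ for the linear form on $2$-jets with $P(x)j_xz=(Pz)(x)$.

\subsection{Changes of Variables}

For a $C^2$ diffeomorphism $F$ between open subsets of $\Omega$, we set $J:=|\det DF|$ and
\begin{align*}
F^*A:=J\,DF^{-1}(A\circ F)\,DF^{-\top},\qquad F^*\gamma:=J\,\gamma\circ F.
\end{align*}
If $F$ is a diffeomorphism of $\overline\Omega$ with $F=\id$ on $\omega$, then $(A,\gamma,\psi,\varphi)$ and $(F^*A,F^*\gamma,\psi\circ F,\varphi\circ F)$ produce the same observations. Thus, a change of variables cannot be avoided in the anisotropic case.

Let $h>0$ be a $C^2$ function. We will use the operator
\begin{align}\label{Ptilde}
\tilde Pz:=h^{-1}\big[-\dv\big(F^*A\,\nabla(z/h)\big)+(p-1)F^*\gamma\;z/h\big].
\end{align}
The product rule and the transformation formula give
\begin{align}\label{PtildeProps}
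\tilde Pz=-\dv(h^{-2}F^*A\,\nabla z)+(\tilde P1)\,z,\qquad \tilde P(h\,z\circ F)=h^{-1}J\,(Pz)\circ F .
\end{align}

\section{The Solution Operator for Large Controls}\label{Sec:Sol}

The next lemma shows that the state differs from $Tu$ by a bounded amount, whatever the size of the control. For $p=2$, this relies on the presence of both obstacles. We set $b:=0$, $\sigma:=-1$ if $p=1$, and $b:=(\psi+\varphi)/2$, $\sigma:=w$ if $p=2$.

\begin{lemma}\label{Saturation}
There is a constant $C_0$ with the following property. For every $u\in U_n$, there is a function $\zeta_u$ with $|\zeta_u|\le1$ and $\zeta_u=\sgn(Tu)$ a.e.\ on $\{|Tu|>C_0\}$, such that
\begin{align}\label{Expansion}
\cO(u)=\int_\Omega\chi u\,v\diff x+\int_\Omega\gamma b\,v\diff x+\sigma\int_\Omega\zeta_u\,\gamma v\diff x .
\end{align}
\end{lemma}

\begin{proof}
Let $y:=S(u)$. For $p=1$, the optimality condition of \eqref{POP} reads $Ly+\gamma\zeta_u=\chi u$, where
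\begin{align}\label{zeta}
|\zeta_u|\le1,\qquad \zeta_u=1\text{ on }\{y>\varphi\},\qquad\zeta_u=-1\text{ on }\{y<\psi\}.
\end{align}
For $p=2$, it reads $Ly+\gamma y=\chi u+\gamma\max(\psi,\min(y,\varphi))$, and we can write $\max(\psi,\min(y,\varphi))=b+w\zeta_u$ with $\zeta_u$ as in \eqref{zeta}. In both cases,
\[
Py=\chi u+\gamma(b+\sigma\zeta_u).
\]
Testing with $v$ and using $Pv=\chi$ gives \eqref{Expansion}. By Lemma~\ref{Elliptic}, we have $|y-Tu|\le C$. With $C_0:=C+M$, the inequality $Tu>C_0$ implies $y>\varphi$, and $Tu<-C_0$ implies $y<\psi$.
\end{proof}

\beg{}in{definition}
\end{document}
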